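\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{A Note on the Number of Regimes\\ in the Optimal Provision of a Public Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many times the optimal provision of a public service can change as the individuals' valuation of quality grows. Individuals live in $n$ towns of arbitrary sizes on a line, bear quadratic transportation costs, and have square-root utility of quality. With a fixed budget and at most $k$ facilities, $k$ fixed, the worst-case number of regimes is of order $n^{k-1}$. If the planner also chooses the budget and raises it by a lump-sum tax, the order is exactly $n^{\lceil\log_2k\rceil}$. When the number of facilities is free, the worst case is exponential in $n$ with a fixed budget and is $n^{(1/4+o(1))\log_2n}$ with the tax. The last estimate also determines the constant in the exponent of the Gusfield--Carstensen bound for parametric shortest paths in acyclic graphs.
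\end{abstract}

\section{Introduction}

We study how far an explicit solution of a public facility problem can be carried. Think of a government that must decide which towns share a school and how much to spend on each school. It would like a table that lists the best plan for each range of $\theta$, the value that people attach to quality. Giovanniello and Tonin (2020) give such a table for two facilities and a uniform population on the Hotelling line. If utility is linear in quality, their table has two ranges. If utility is the square root of quality, they show that one plan is optimal for all $\theta<1/(4\sqrt2)$. They propose to make the number of facilities endogenous and to model the taxes that pay for the service. We make both extensions, keep the square-root utility, and let the population live in $n$ towns of arbitrary sizes. We call each range of the table a \emph{regime}, and we ask how many regimes there can be.

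We begin with a fixed budget. Each facility serves consecutive towns, so with at most $k$ facilities there are $O(n^{k-1})$ ways to group the towns. We show that, for every fixed $k$, some populations do have order $n^{k-1}$ regimes. With a free number of facilities there can be exponentially many.

We then let the planner choose the budget and raise it by a lump-sum tax. Our main result is that the worst-case number of regimes is now of order $n^{\lceil\log_2k\rceil}$ for every fixed $k$, and is $n^{(1/4+o(1))\log_2n}$ when the number of facilities is free. The reason for the drop is that facilities no longer compete for resources, so a border between two groups interacts only with the two adjacent borders. These local interactions still suffice to make the borders behave like the digits of a counter. Hence, with a free number of facilities, neither financing rule admits a table of polynomial length for all populations. The populations that we construct are finely tuned and their towns have very unequal sizes.

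The optimal number and location of public facilities on a line were studied by Cremer et al.\ (1985), and the least-squares grouping of points on a line by Fisher (1958). The work closest to our main result concerns shortest paths with arc weights that are affine in a parameter, of which the tax-financed problem is a special case. Gusfield (1980) proved that the optimal value has $n^{O(\log n)}$ linear pieces in a graph with $n$ vertices. Carstensen (1983) constructed graphs with $n^{\Omega(\log n)}$ pieces. Mulmuley and Shah (2001) simplified her construction, and Gajjar and Radhakrishnan (2019) made it planar. These results leave a gap between the constants in the exponent. Their examples also choose the arc weights freely, whereas all our weights are determined by the locations and sizes of the towns. As far as we know, both the lower bound for facilities and the value $1/4$ for acyclic graphs are new.\footnote{From these constructions we borrow the idea of reading the parameter digit by digit through links with quadratic weights. The recursion in the last two papers uses three copies of the previous stage, while ours uses two. Our upper bound for fixed $k$ is Gusfield's halving argument. The upper bound with the constant $1/4$ refines it by averaging over many splitting points.}

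Section 2 sets up the model. Section 3 treats the fixed budget and Section 4 the tax-financed service. Section 5 contains final comments. The lemmas are proved in the Appendix.

\section{Mathematical model}

A population consists of towns located at $0\le x_1<\dots<x_n\le1$, with masses $\mu_i>0$ that sum to one. A configuration consists of at most $k$ facilities, with locations $y_j\in[0,1]$ and qualities $q_j\ge0$. We write $k=\infty$ when any finite number of facilities is allowed. An individual of town $i$ who uses facility $j$ obtains
$$\theta\sqrt{q_j}-(x_i-y_j)^2,$$
where $\theta>0$ is the quality valuation. Everyone uses a facility that maximizes this utility, so total utility is
$$W=\sum_i\mu_i\max_j\left\{\theta\sqrt{q_j}-(x_i-y_j)^2\right\}.$$
With a \emph{fixed budget}, the planner maximizes $W$ subject to $\sum_jq_j=1$. With a \emph{tax}, each individual pays $\sum_jq_j$, and the planner maximizes $W-\sum_jq_j$.

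The difference between the utilities of two facilities is affine in the individual's location. If ties go to the lowest index, each facility therefore serves a set of consecutive towns, which we call a \emph{group}. By a \emph{partition} we always mean a partition of the towns into groups. We may let the planner choose the partition together with the configuration, since no assignment does better than the individuals' own choices.

Let $\mu(G)$ be the mass of a group $G$ and $\bar x_G$ its mean location, which is the best place for its facility. For a partition $\pi$, put
$$C(G)=\sum_{i\in G}\mu_i(x_i-\bar x_G)^2,\qquad C(\pi)=\sum_{G\in\pi}C(G),\qquad S(\pi)=\sum_{G\in\pi}\mu(G)^2 .$$
With a fixed budget, the best qualities are $q_G=\mu(G)^2/S(\pi)$ by the Cauchy--Schwarz inequality, and the welfare of $\pi$ is
\begin{equation}\label{budget}
\theta\sqrt{S(\pi)}-C(\pi).
\end{equation}
With a tax, the best qualities are $q_G=\theta^2\mu(G)^2/4$, and the welfare of $\pi$ is
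\begin{equation}\label{tax}
\lambda S(\pi)-C(\pi),\qquad \lambda=\theta^2/4 .
\end{equation}

The optimal welfare is the maximum of (\ref{budget}) or (\ref{tax}) over the partitions with at most $k$ groups. It is convex and piecewise linear, in $\theta$ and in $\lambda$ respectively. Its linear pieces are the \emph{regimes}. Within a regime the planner can keep the groups, the locations and the budget shares unchanged, and different regimes require different partitions. Let $R^B_k(n)$ and $R^T_k(n)$ be the largest number of regimes of a population with at most $n$ towns, with a fixed budget and with a tax respectively. To bound these numbers from below, it suffices to exhibit many partitions, each of which is the only optimal one for some $\theta$.

\begin{remark}
Multiplying all masses by $a>0$ and all distances by $b>0$ multiplies $S$ by $a^2$ and $C$ by $ab^2$. This only changes the units of welfare and of $\theta$. In our examples we may thus use any total mass and any interval of the real line.
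\end{remark}

\section{Social optimum with a fixed budget}

If utility were linear in quality, the whole budget would go to a largest group. The slope of the optimal welfare would then be the mass of a group, and there would be at most $n(n+1)/2$ regimes for any $k$. Our first result shows that the square root behaves very differently. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

\begin{theorem}
With a fixed budget, the worst-case number of regimes satisfies
\begin{itemize}
\item[--] for $2\le k\le n$: \ $\displaystyle\left\lfloor\frac{n-1}{k-1}\right\rfloor^{k-1}\le R^B_k(n)\le\sum_{j=0}^{k-1}\binom{n-1}{j}$;
\item[--] for a free number of facilities: \ $F_{n+1}\le R^B_\infty(n)\le2^{n-1}$.
\end{itemize}
\end{theorem}

The result rests on the following identity. If $\theta=2\sqrt{S^*}$, then
\begin{equation}\label{identity}
\theta\sqrt{S(\pi)}-C(\pi)=S^*+\big[S(\pi)-C(\pi)\big]-\left(\sqrt{S(\pi)}-\sqrt{S^*}\right)^2 .
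\end{equation}
Suppose that many partitions maximize $S-C$. The planner then picks the one whose concentration $S$ best matches the target $S^*$, and as $\theta$ grows she goes through all their values of $S$.

\begin{proof}
The upper bounds count the available partitions.

For $k=\infty$, take $\mu_i=2^i$ and $(x_{i+1}-x_i)^2=2(\mu_i+\mu_{i+1})$. By Lemma \ref{spacing}, the maximizers of $S-C$ are the $F_{n+1}$ partitions into single towns and pairs. Pairing $i$ with $i+1$ adds $4^{i+1}$ to $S$, so these partitions have distinct values of $S$. By (\ref{identity}), each such $\pi$ is the only optimum at $\theta=2\sqrt{S(\pi)}$.

For finite $k$, let $L=k-1$ and $B=\lfloor(n-1)/L\rfloor-1$. We may assume that $B\ge1$. Apply Lemma \ref{embedding} with $H=0$ and $h_\ell=(B+1)^\ell$, so that the numbers $h\cdot b$, for $b\in\{0,\dots,B\}^L$, are distinct. The population has $L(B+1)+1\le n$ towns, and each partition $\pi_b$ has $k$ groups. Fix $b^*$ and let $\theta=2\sqrt{S(\pi_{b^*})}$. By part (b) of that lemma, only the partitions $\pi_b$ can be optimal when $\varepsilon$ is small. By part (a) and (\ref{identity}), the welfare of $\pi_b$ is, up to a term independent of $b$,
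$$-\frac{\varepsilon^2}{4S_0}\,(h\cdot b-h\cdot b^*)^2+O(\varepsilon^3).$$
Thus $\pi_{b^*}$ is the only optimum for small $\varepsilon$. One $\varepsilon$ works for all the $(B+1)^L$ choices of $b^*$.
\end{proof}

\section{Social optimum with a tax}

The welfare (\ref{tax}) is a sum over groups, so it is the weight of a path. Take the vertices $0,1,\dots,n$. For $u<v$, give the arc from $u$ to $v$ the weight $\lambda\mu(G)^2-C(G)$, where $G=\{u+1,\dots,v\}$. Partitions correspond to paths from $0$ to $n$, and optimal partitions to paths of maximum weight among those with at most $k$ arcs. Our main result follows.

\begin{theorem}
With a tax, the worst-case number of regimes satisfies
\begin{itemize}
\item[--] for finite $k\ge2$ and $m=\lceil\log_2k\rceil$: \ $\displaystyle\left\lfloor\frac{n}{m2^m}\right\rfloor^{m}\le R^T_k(n)\le(2n)^m$;
\item[--] for a free number of facilities, as $n\to\infty$: \ $R^T_\infty(n)=n^{(1/4+o(1))\log_2n}$.
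\end{itemize}
\end{theorem}

The lower bound uses a row of large cities with a cluster of small villages between each two. When a city gains a village on its right, its quality rises, which attracts the villages on its left. Its facility also moves to the right, which repels them. If the two effects nearly cancel, small changes of the distances give the remaining interaction either sign and any relative strength. We use this freedom to make the borders display the digits of a rescaled $\lambda$. Each further digit doubles the number of borders required.

\begin{proof}
We start with the lower bound for finite $k$. Let $d=\lfloor n/(m2^m)\rfloor$; we may assume that $d\ge2$. Take $L=2^{m-1}$, $B=2m(d-1)$, $H$ and $h$ from Lemma \ref{counter}, and apply Lemma \ref{embedding} to them. The population has $L(B+1)+1\le m2^md\le n$ towns, and each $\pi_b$ has $2^{m-1}+1\le k$ groups.

Suppose that $b^*$ is the only maximizer of $H(b)+\tau\,h\cdot b$, and set $\lambda=1+\varepsilon\eta\tau$. For small $\varepsilon$, only the partitions $\pi_b$ can be optimal. Up to a term independent of $b$, their welfare $[S(\pi_b)-C(\pi_b)]+\varepsilon\eta\tau S(\pi_b)$ equals
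$$\varepsilon^2\eta\,\big(H(b)+\tau\,h\cdot b\big)+O(\varepsilon^3).$$
Hence $\pi_{b^*}$ is the only optimum for small $\varepsilon$. Lemma \ref{counter} provides $d^m$ such vectors $b^*$, and one $\varepsilon$ works for all of them.

These partitions are optimal even with no limit on the number of groups. So $R^T_\infty(n)\ge\lfloor n/(m2^m)\rfloor^m$ for every $m\ge1$. The choice $m=\lfloor\frac12\log_2n\rfloor$ gives
$$\log_2R^T_\infty(n)\ge\tfrac14(\log_2n)^2-O(\log n\,\log\log n).$$
Lemma \ref{paths}, applied to the graph above, gives the matching bound
$$\log_2R^T_\infty(n)\le\tfrac14(\log_2n)^2+O\big((\log n)^{3/2}\big).$$

It remains to prove the upper bound for finite $k$. Let $g_k(u,v)$ be the optimal welfare of the towns $u+1,\dots,v$ with at most $k$ groups, as a function of $\lambda$, and let $g_k(v,v)=0$. The function $g_1(u,v)$ is affine. For $k\ge2$ and $u<v$,
$$g_k(u,v)=\max_{u<w\le v}\left\{g_{\lceil k/2\rceil}(u,w)+g_{\lfloor k/2\rfloor}(w,v)\right\}.$$
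A sum or a maximum of convex piecewise linear functions has at most as many pieces as its terms have in total. Each halving of $k$ therefore costs a factor of at most $2n$, and $m$ halvings reach $k=1$.
\end{proof}

\begin{remark}
Lemma \ref{paths} holds for all acyclic graphs, and our populations define acyclic graphs. Changing the sign of the weights, we find that the largest number of pieces of the shortest path value, over acyclic graphs with $n$ vertices and real affine arc weights, is $n^{(1/4+o(1))\log_2n}$.
\end{remark}

\section{Conclusion}

The explicit solutions of Giovanniello and Tonin (2020) have no counterpart of polynomial length once both the population and the number of facilities are unrestricted. Theorem 1 shows that, with a fixed budget and a fixed number of facilities, the trivial count of partitions is tight up to a constant factor. Theorem 2 shows that a tax lowers the exponent from $k-1$ to exactly $\lceil\log_2k\rceil$. With a free number of facilities, tax-financed provision on a line has as many regimes as an arbitrary acyclic path problem, to first order in the exponent. Two questions remain open. We have located the growth rate of $R^B_\infty(n)$ only between the golden ratio and $2$. We also do not know the worst case for towns of comparable sizes.

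\appendix
\section*{Appendix}

The first lemma says when towns are too far apart to gain from sharing a facility.

\begin{lemma}\label{spacing}
Suppose that $(x_{i+1}-x_i)^2\ge2(\mu_i+\mu_{i+1})$ for all $i$. Then $S(\pi)-C(\pi)\le\sum_i\mu_i^2$ for every partition $\pi$. Equality holds if and only if every group is a single town or a pair for which the hypothesis holds with equality.
\end{lemma}

\begin{proof}
Fix a group $G$ and let all indices run over $G$. For $i<j$, let $\nu_{ij}=\sum_{i<l<j}\mu_l$. We have
$$\mu(G)C(G)=\sum_{i<j}\mu_i\mu_j(x_j-x_i)^2,\qquad \mu(G)\sum_{i<j}\mu_i\mu_j=\sum_{i<j}\mu_i\mu_j(\mu_i+\mu_j+3\nu_{ij}).$$
Consequently
$$\mu(G)\Big(C(G)-\mu(G)^2+\sum_i\mu_i^2\Big)=\sum_{i<j}\mu_i\mu_j\big[(x_j-x_i)^2-2(\mu_i+\mu_j)-6\nu_{ij}\big].$$
Write $x_j-x_i$ as a sum of gaps between consecutive towns and expand its square. The squares of the gaps add up to at least $2(\mu_i+\mu_j)+4\nu_{ij}$. Twice the product of the two gaps next to an intermediate town $l$ is at least $4\mu_l$. So each bracket is at least $2\nu_{ij}$. The sum is therefore nonnegative, and it is positive if $G$ has three or more towns. For a pair, it vanishes exactly when the hypothesis is an equality.
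\end{proof}

We call $H$ a \emph{chain function} if
$$H(b)=\sum_{\ell=1}^LV_\ell(b_\ell)+\sum_{\ell=1}^{L-1}J_\ell\,b_\ell b_{\ell+1}$$
for some real functions $V_\ell$ and real numbers $J_\ell$. The next lemma realizes every chain function by a population. Its $O(\cdot)$ terms refer to $\varepsilon\to0$ with all other data fixed.

\begin{lemma}\label{embedding}
Let $L,B\ge1$, let $H$ be a chain function on $\{0,\dots,B\}^L$, and let $h_1,\dots,h_L>0$. There are $\eta,S_0>0$ and, for each small $\varepsilon>0$, a population of $L(B+1)+1$ towns with distinct partitions $\pi_b$, $b\in\{0,\dots,B\}^L$, each with $L+1$ groups, such that the following hold.
\begin{itemize}
\item[(a)] For some $S_\varepsilon=S_0+O(\varepsilon)$ and $U_\varepsilon$ independent of $b$,
$$S(\pi_b)=S_\varepsilon+\varepsilon\,h\cdot b+O(\varepsilon^2),\qquad S(\pi_b)-C(\pi_b)=U_\varepsilon+\varepsilon^2\eta H(b)+O(\varepsilon^3).$$
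\item[(b)] Let $\theta=2\sqrt{S_0}+O(\varepsilon)$ in (\ref{budget}), or $\lambda=1+O(\varepsilon)$ in (\ref{tax}). For small $\varepsilon$, every maximizer among all partitions is one of the $\pi_b$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The cities.} Let $s=\sqrt{3/8}$. Cities $0,\dots,L$ have masses $M_\ell=6s^{2\ell}$. Put $S_0=\sum_\ell M_\ell^2$, and $w_\ell=h_\ell/(2(M_{\ell-1}-M_\ell))>0$ for $1\le\ell\le L$. Starting from $r_0=3$, define
$$a_\ell=\sqrt{r_{\ell-1}^2-2(M_{\ell-1}-M_\ell)}\quad(1\le\ell\le L),\qquad r_\ell=\frac{M_\ell}{a_\ell}\Big(1+\frac{\eta J_\ell}{2w_\ell w_{\ell+1}}\Big)\quad(1\le\ell<L).$$
Mark a border point $z_\ell$ at distance $r_{\ell-1}$ to the right of city $\ell-1$, and put city $\ell$ at distance $a_\ell$ to the right of $z_\ell$. By the choice of $a_\ell$, we may define
$$u_\ell=2M_{\ell-1}-r_{\ell-1}^2=2M_\ell-a_\ell^2 .$$
At $\eta=0$ we have $a_\ell=2s^\ell$, $r_\ell=3s^\ell$, $u_\ell=8s^{2\ell}$, and
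$$(r_{\ell-1}+a_\ell)^2-2(M_{\ell-1}+M_\ell)=(12s-6)s^{2\ell-2}>0 .$$
For small $\eta>0$ these quantities remain well defined and positive. In particular, the cities satisfy the hypothesis of Lemma \ref{spacing} strictly.

\emph{The villages.} With $J_0=0$, let
$$Q_\ell(i)=w_\ell^2\Big[\Big(1+\frac{r_{\ell-1}^2}{M_{\ell-1}}\Big)i^2+\Big(1+\frac{a_\ell^2}{M_\ell}\Big)(B-i)^2\Big]-\eta J_{\ell-1}Bi ,$$
and define $\xi_{\ell,1},\dots,\xi_{\ell,B}$ by
\begin{equation}\label{xi}
2w_\ell(r_{\ell-1}+a_\ell)\,\xi_{\ell,i}=Q_\ell(i)-Q_\ell(i-1)-\eta\big(V_\ell(i)-V_\ell(i-1)\big).
\end{equation}
The second differences of $Q_\ell$ are at least $4w_\ell^2$, so $\xi_{\ell,i}$ is strictly increasing in $i$ when $\eta$ is small. Fix such an $\eta>0$. Cluster $\ell$ consists of $B$ villages of mass $\varepsilon w_\ell$, located at the points $z_\ell+\varepsilon\xi_{\ell,i}$. In the partition $\pi_b$, the first $b_\ell$ of them join city $\ell-1$ and the others join city $\ell$.

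\emph{Part (a).} The group $G$ of city $\ell$ contains villages of total mass $\varepsilon\alpha$ on its left and $\varepsilon\gamma$ on its right, where $\alpha=w_\ell(B-b_\ell)$ and $\gamma=w_{\ell+1}b_{\ell+1}$. For the two end cities, the terms of the missing side are omitted. Summing $(M_\ell+\varepsilon\alpha+\varepsilon\gamma)^2$ over $\ell$ gives the formula for $S(\pi_b)$, with $S_\varepsilon=S_0+2\varepsilon B\sum_{\ell\ge1}w_\ell M_\ell$.

If $p$ is the location of the city, then
$$C(G)=\sum_{i\in G}\mu_i(x_i-p)^2-\frac1{\mu(G)}\Big(\sum_{i\in G}\mu_i(x_i-p)\Big)^2 .$$
It follows that
\begin{align*}
\mu(G)^2-C(G)={}&M_\ell^2+\varepsilon(\alpha u_\ell+\gamma u_{\ell+1})+\varepsilon^2\Big[(\alpha+\gamma)^2+\frac{(r_\ell\gamma-a_\ell\alpha)^2}{M_\ell}\Big]\\
&+2\varepsilon^2\Big[a_\ell w_\ell\sum_{i>b_\ell}\xi_{\ell,i}-r_\ell w_{\ell+1}\sum_{i\le b_{\ell+1}}\xi_{\ell+1,i}\Big]+O(\varepsilon^3).
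\end{align*}
Now sum over $\ell$. The terms of order $\varepsilon$ add up to $\varepsilon B\sum_\ell w_\ell u_\ell$, which does not depend on $b$. The mixed term in the first bracket is
$$2\alpha\gamma\Big(1-\frac{a_\ell r_\ell}{M_\ell}\Big)=\eta J_\ell b_\ell b_{\ell+1}-\eta J_\ell Bb_{\ell+1}.$$
So, up to a constant, the coefficient of $\varepsilon^2$ in the sum is
$$\eta\sum_{\ell<L}J_\ell b_\ell b_{\ell+1}+\sum_{\ell=1}^L\Big[Q_\ell(b_\ell)-2w_\ell(r_{\ell-1}+a_\ell)\sum_{i\le b_\ell}\xi_{\ell,i}\Big].$$
By (\ref{xi}), this is $\eta H(b)$ plus a constant.

\emph{Part (b).} As $\varepsilon\to0$, the welfare of any partition tends to the welfare of the partition that it induces on the cities, at $\theta=2\sqrt{S_0}$ or $\lambda=1$. By Lemma \ref{spacing} and (\ref{identity}), this limit is largest only when all cities are in different groups. So, for small $\varepsilon$, every maximizer separates the cities.

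A partition that separates the cities has $S=S_0+O(\varepsilon)$. On this range the functions $\theta\sqrt S-S$ and $\lambda S-S$ have derivative $O(\varepsilon)$. Its welfare is therefore $S-C+O(\varepsilon^2)$, plus a term that is common to all such partitions. In $S-C$, the cities contribute $S_0$. A village of cluster $\ell$ adds $\varepsilon w_\ell u_\ell+O(\varepsilon^2)$ if it joins either adjacent city, and a group without a city adds $O(\varepsilon^2)$. Since $u_\ell>0$, a maximizer attaches every village to a city. It is then one of the $\pi_b$.
\end{proof}

The third lemma builds the counter.

\begin{lemma}\label{counter}
Let $m\ge1$, $d\ge2$, $L=2^{m-1}$ and $B=2m(d-1)$. There are a chain function $H$ on $\{0,\dots,B\}^L$, numbers $h_1,\dots,h_L>0$, and $d^m$ distinct vectors, each of which is the only maximizer of $H(b)+\tau\,h\cdot b$ for some real $\tau$.
\end{lemma}

\begin{proof}
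Let $\beta=m(d-1)$. We first work with $b\in\{-\beta,\dots,\beta\}^L$. Write each $t\in\{0,\dots,d^m-1\}$ in base $d$ as $t=\sum_{j=1}^mt_jd^{m-j}$. Let $P_j=\sum_{i=1}^jt_id^{m-i}$ be its truncation after $j$ digits, and put $t_0=P_0=0$.

\emph{The links.} A link is a quadruple $(j,\sigma,K,D)$, with a level $j\in\{1,\dots,m\}$, a sign $\sigma=\pm1$, and real numbers $K>0$ and $D$. Its \emph{target} is $e^*=\sigma t_j$, a function of $t$. The \emph{register} of a list of links is the sum of $De^*$ over the list, also a function of $t$.

We define a procedure $\mathcal W(j,\sigma,\kappa)$, with $\kappa$ real, that appends links to a list. For $j=0$ it does nothing. For $j\ge1$, let $Z$ be the largest absolute value, over all $t$, of the register of the current list, and set
$$D=\sigma\kappa\,d^{m-j},\qquad K=1+d^m(Z+|D|\beta),\qquad\kappa'=2\sigma K/d^{m-j}.$$
Then run $\mathcal W(j-1,+1,\kappa')$, append the link $(j,\sigma,K,D)$, and run $\mathcal W(j-1,-1,\kappa-\kappa')$.

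By induction on $j$, the procedure appends $2^j-1$ links with three properties.
\begin{itemize}
\item[--] They add $\kappa'P_{j-1}+\kappa t_jd^{m-j}+(\kappa-\kappa')P_{j-1}=\kappa P_j$ to the register.
\item[--] Their targets sum to $t_{j-1}+\sigma t_j-t_{j-1}=\sigma t_j$.
\item[--] Over any initial or final segment, the sum of their targets is at most $j(d-1)$ in absolute value. Indeed, either the segment or its complement is an initial or final segment of one of the two inner calls.
\end{itemize}

Run $\mathcal W(m,+1,0)$ on the empty list and keep the first $L$ links, $(j_\ell,\sigma_\ell,K_\ell,D_\ell)$ for $1\le\ell\le L$. These are the first inner call followed by the link of level $m$. Define
$$b^*_\ell=\sum_{i=\ell}^Le^*_i,\qquad A_\ell=\sum_{i<\ell}D_ie_i^* .$$
The third property gives $|b^*_\ell|\le(m-1)(d-1)+(d-1)=\beta$. Every level occurs among the $L$ links, so distinct values of $t$ give distinct vectors $b^*$.

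\emph{The objective.} Put $b_{L+1}=0$ and $e_\ell=b_\ell-b_{\ell+1}$, and define
$$E(b,\tau)=\sum_{\ell=1}^L\Big[K_\ell\big(e_\ell-\varphi_\ell(\tau)\big)^2+D_\ell e_\ell b_{\ell+1}\Big],\qquad\varphi_\ell(\tau)=\sigma_\ell\Big(\frac{\tau+1/2}{d^{m-j_\ell}}-\frac12\Big).$$
We claim that $b^*$ is the only minimizer of $E(\cdot,t)$. Let $f_\ell=e_\ell-e^*_\ell$, an integer. Since $b_{\ell+1}-b^*_{\ell+1}=\sum_{i>\ell}f_i$, we have
$$\sum_\ell D_\ell\big(e_\ell b_{\ell+1}-e^*_\ell b^*_{\ell+1}\big)=\sum_\ell D_\ell f_\ell b_{\ell+1}+\sum_\ell A_\ell f_\ell .$$
Therefore
\begin{equation}\label{difference}
E(b,t)-E(b^*,t)=\sum_\ell\big(K_\ell f_\ell^2+\rho_\ell f_\ell\big),\qquad\rho_\ell=2K_\ell\big(e^*_\ell-\varphi_\ell(t)\big)+A_\ell+D_\ell b_{\ell+1}.
\end{equation}
Consider the call that appended link $\ell$ as its middle link, with its numbers $j,\sigma,K,D,Z,\kappa'$. By the first property, $|A_\ell-\kappa'P_{j-1}|\le Z$. Moreover,
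$$2K\big(\sigma t_j-\varphi_\ell(t)\big)+\kappa'P_{j-1}=\sigma K\Big(1-\frac{2(t-P_j)+1}{d^{m-j}}\Big).$$
As $0\le t-P_j\le d^{m-j}-1$, this is at most $K(1-d^{-m})$ in absolute value. Hence
$$|\rho_\ell|\le K(1-d^{-m})+Z+|D|\beta<K .$$
Every term of (\ref{difference}) with $f_\ell\ne0$ is thus positive, which proves the claim.

Up to a term independent of $b$, the function $-E(b,\tau)$ has the form $H(b)+\tau\,h\cdot b$ with $H$ a chain function. A small perturbation makes every $h_\ell$ nonzero and preserves the finitely many strict maxima. Finally, replace $b_\ell$ by $-b_\ell$ wherever $h_\ell<0$, and shift all coordinates by $\beta$. These changes preserve the form of the objective and give the statement.
\end{proof}

The last lemma is the upper bound for a free number of facilities.

\begin{lemma}\label{paths}
Consider a graph on the vertices $0,\dots,n$, with $n\ge2$, whose arcs go from lower to higher vertices and have weights affine in $\lambda$. Suppose that there is a path from $0$ to $n$. Then the maximum weight of such a path has at most $2^{\frac14(\log_2n)^2+O((\log n)^{3/2})}$ linear pieces, with an absolute implied constant.
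\end{lemma}

\begin{proof}
We give each path a positive \emph{share} that depends only on its vertices. We show that the shares of the optimal paths sum to at most one, and then that no share is very small.

The \emph{span} of a path is the difference between its last and first vertex. An interior vertex $v$ splits a path $P$ into two halves $P_v^-$ and $P_v^+$. A single arc has share $\omega=1/2$, and a longer path of span $N$ has share
\begin{equation}\label{share}
\omega(P)=\frac1{4N}\sum_{v\text{ interior to }P}\min\big\{\omega(P_v^-),\omega(P_v^+)\big\}.
\end{equation}

\emph{Step 1: the shares sum to at most one.} Ignore the finitely many $\lambda$ at which two paths with different weight functions have equal weight. For any other $\lambda$, among the heaviest paths from $u$ to $w$ select the one that maximizes the sum of $2^v$ over its vertices $v$. A subpath of a selected path is selected at the same $\lambda$, since otherwise we could replace it by a better one. Let $\mathcal O(u,w)$ be the set of paths from $u$ to $w$ that are selected for some $\lambda$. Its members correspond one-to-one to the linear pieces of the maximum weight, and each is selected on an interval. We claim that
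\begin{equation}\label{kraft}
\sum_{P\in\mathcal O(u,w)}\omega(P)\le1,
\end{equation}
and we argue by induction on $N=w-u$.

Fix $v$ with $u<v<w$. If $P\in\mathcal O(u,w)$ passes through $v$, its halves belong to $\mathcal O(u,v)$ and $\mathcal O(v,w)$, and their intervals overlap in more than a point. Charge $P$ to a half whose interval has the smaller right endpoint, possibly $+\infty$. The other half is the path selected just before that endpoint, so no half is charged twice. By induction, the sum of $\min\{\omega(P_v^-),\omega(P_v^+)\}$ over these $P$ is at most $2$. The left side of (\ref{kraft}) is thus at most $\frac12+\frac{2(N-1)}{4N}\le1$.

\emph{Step 2: a recurrence for the smallest share.} For integers $0\le Y\le X$, let $\Gamma(X,Y)$ be the largest value of $-\log_2\omega(P)$ over all increasing integer sequences $P$ with span at most $2^X$ and at most $2^Y$ arcs. Keeping only a middle vertex in (\ref{share}) gives
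\begin{equation}\label{crude}
\Gamma(X,Y)\le1+Y(X+2).
\end{equation}
We claim that, for integers $1\le\Delta<Y\le X$,
\begin{equation}\label{recurrence}
\Gamma(X,Y)\le\max_{p\in\{0,\dots,\Delta\}}\big\{(p+4)(X-Y+\Delta+3)+\Gamma(X-p,Y-\Delta)\big\}.
\end{equation}

Take such a path $P$ and let $g=2^{Y-\Delta-1}$. From the left, divide its interior vertices into blocks $I_1,\dots,I_r$ of $g$ successive vertices, leaving fewer than $g$ at the end. Let $I_0$ and $I_{r+1}$ consist of the first and the last vertex of $P$ respectively. Then $r+1\le2^{\Delta+1}$.

For $0\le i\le r$, let $N_i=\max I_{i+1}-\min I_i$, and let $p_i$ be the largest integer in $[0,\Delta]$ with $N_i\le2^{X-p_i}$. A subpath from a vertex of $I_i$ to a vertex of $I_{i+1}$ has at most $2g=2^{Y-\Delta}$ arcs. Its share is therefore at least
$$\omega_i=2^{-\Gamma(X-p_i,\,Y-\Delta)}.$$
Summing separately over even and odd $i$ gives $\sum_iN_i\le2^{X+1}$. Also $2^{-p_i}\le2^{1-X}N_i+2^{-\Delta}$, so $\sum_i2^{-p_i}\le6$.

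We now use the alphabetic coding construction of Gilbert and Moore (1959). Place intervals of lengths $2^{-p_i-3}$ side by side in $[0,1]$, in the order of $i$. The $i$th contains a dyadic interval of length $2^{-p_i-4}$. Take the tree formed by these dyadic intervals and their ancestors, and suppress the nodes with one child. We obtain a binary tree with leaves $0,\dots,r$ in this order, in which leaf $i$ has depth at most $p_i+4$.

Let $\zeta=g/2^{X+2}<1$. Consider a node whose leaves are $a,\dots,a'$, and let $d_i$ be the depth of leaf $i$ below it. Then every subpath from a vertex of $I_a$ to a vertex of $I_{a'+1}$ has share at least
$$\min_{a\le i\le a'}\zeta^{d_i}\omega_i .$$
This holds at a leaf. At any other node, let $c$ be the first leaf of its right child. Each of the $g$ vertices of $I_c$ splits the subpath into two halves to which the statement for the children applies. Keeping these $g$ terms in (\ref{share}) proves the statement for the node. At the root it gives (\ref{recurrence}), because $-\log_2\zeta=X-Y+\Delta+3$.

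\emph{Step 3: solving the recurrence.} Let $X_0=Y_0=\lceil\log_2n\rceil$ and $\Delta=\lceil\sqrt{X_0}\,\rceil$. Apply (\ref{recurrence}) repeatedly, with a maximizing $p$, to obtain pairs $(X_i,Y_i)$. Stop at the first $T$ with $Y_T\le\Delta$, so that $T\le\sqrt{X_0}$. Since $p\le\Delta$, the difference $X_i-Y_i$ never decreases, and it is therefore always at most $X_T$. The chosen values of $p$ add up to $X_0-X_T$. Together with (\ref{crude}), this yields
\begin{align*}
\Gamma(X_0,Y_0)&\le(X_0-X_T+4T)(X_T+\Delta+3)+1+\Delta(X_0+2)\\
&=(X_0-X_T)X_T+O\big(X_0^{3/2}\big)\le\tfrac14X_0^2+O\big(X_0^{3/2}\big).
\end{align*}
By (\ref{kraft}), the number of pieces is at most $2^{\Gamma(X_0,Y_0)}$.
\end{proof}

\end{document}
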